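# Finite Menus Are Generic for a Two-Good Monopolist, in the Topology of the Transformed Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells two goods to an additive buyer whose values have a positive, continuously differentiable, possibly correlated density $f$ on the unit square. The optimal mechanism can require a continuum of lotteries. We show that this is exceptional if densities count as close when both $f$ and $x\cdot\nabla f$ are uniformly close, or equivalently when their transformed measures have uniformly close densities. For an open and dense set of densities in this topology, the optimal mechanism is unique and its menu is finite. The size of the menu is locally constant on this set, and its entries vary continuously. The topology matters: we also give a $C^3$-open set of densities for which no finite menu is optimal. The case of three or more goods remains open.

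## 1 Introduction

A seller has two goods and one buyer, whose additive values are drawn from a known density $f$. With one good she can do no better than post a price [Mye81]. With two she may need lotteries [Tha04, MV06, Pav11]. Daskalakis, Deckelbaum and Tzamos [DDT17] showed that she may need a continuum of them even when $f$ is a product of two linear densities. The same paper gives necessary and sufficient conditions for a *finite* menu to be optimal. This raises the question of which case is typical.

The evidence so far favors infinite menus. In particular, Lahr, Niemeyer and Pycia [LNP26] prove that they are generic in the spaces of distributions and densities that they study. We show that the answer reverses when densities are compared in the way that the duality of [DDT17] suggests.

**Generic Finiteness.** Revenue is the integral of the buyer's utility against a signed *transformed measure*. In the interior of the type space this measure has density
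$$\eta_f=-(x\cdot\nabla f+3f).$$
We measure the distance between $f$ and $g$ by $\max|\eta_f-\eta_g|$. Our main result, Theorem 1, concerns positive $C^1$ densities on the unit square. For an open and dense set of them, the optimal mechanism is unique, finite, and stable under perturbations. No independence or hazard-rate condition is needed. So for two goods, in this topology, the finite-menu characterization of [DDT17] covers the generic case.

**Approximation and Stability.** It is easy to approximate the optimal revenue with a finite menu, but we need a finite menu that is exactly optimal for a nearby density. The set of types choosing each option must then satisfy a convex dominance condition, up to an error small relative to its own area. This must hold for every option, however thin that set is. Theorem 2 builds such a menu from an optimal mechanism, assuming no regularity of that mechanism. Its main tool is a second-order optimality condition, which forces thin pools of types near a common segment to have proportional widths. Theorem 3 then perturbs the objective so that finite menus are optimal throughout an open set.

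**Scope.** Our perturbations may introduce correlation, and we give no bound on the size of the menu. We do not prove density in the full $C^1$ norm. Proposition 1 shows that density fails in the $C^3$ norm.

**Related Work.** Manelli and Vincent [MV07] and Hart and Nisan [HN19] show that optimal menus can be arbitrarily complex. Continua of lotteries are computed in [DDT13, DDT17, GK18], and Gonczarowski [Gon18] bounds the loss from truncating one. Small menus are known to be optimal under shape restrictions on the density [MV06, Pav11, TW17]. The closest work is [LNP26], which asks our question in different topologies.

The function $\eta_f$ goes back to McAfee and McMillan [MM88]. The first-order conditions of Lemma 2 are a version of the sweeping conditions of Rochet and Choné [RC98] and of [DDT17, Theorem 3]. McCann, Rankin and Zhang [MRZ24] localize such conditions to individual segments when production costs are strictly convex. Our treatment of convex functions that concentrate on the boundary of a polygon is inspired by Donaldson's work on toric stability [Don02].

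## 2 Setting and Main Result

### 2.1 The Seller's Problem

Let $X=[0,1]^2$ be the type space and $Q=[0,1]^2$ the set of allocations. As in [Roc87, DDT17], we identify a mechanism with the buyer's utility function. It suffices to consider the compact set $\mathcal U$ of convex $u:X\to\mathbb R$ with $u(0)=0$ that are nondecreasing and 1-Lipschitz in each coordinate. Type $x$ receives $\nabla u(x)$ and pays $x\cdot\nabla u(x)-u(x)$. Integration by parts gives
$$\mathrm{Rev}_f(u)=\int_X u\,\eta_f+\int_0^1(uf)(1,y)\,dy+\int_0^1(uf)(y,1)\,dy.\tag{1}$$

We call $u$ *finite* if it is a maximum of finitely many affine functions. Its *menu* consists of the allocation–price pairs chosen on sets of positive area.

Let $\mathcal F$ be the set of positive $C^1$ probability densities on $X$, with the metric $\max|\eta_f-\eta_g|$. Since $f(x)=-\int_0^1\eta_f(yx)y^2\,dy$, this metric is equivalent to $\max|f-g|+\max|x\cdot\nabla(f-g)|$.

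**Theorem 1 (Generic Finiteness).** *There is an open and dense set $\mathcal G\subset\mathcal F$ such that every $f\in\mathcal G$ has a unique optimal mechanism, and this mechanism is finite. On $\mathcal G$ the size of the optimal menu is locally constant, and its allocations and prices are continuous in $f$.*

### 2.2 Options, Cells and Tests

For most of the paper we maximize $\int_X u\,\eta$ over $\mathcal U$, for a bounded measurable weight $\eta$. We call a solution a *maximizer*. The boundary terms of (1) return in Section 6.

Given $u\in\mathcal U$, each *option* $q\in Q$ has a price, a utility and a *cell*:
$$p(q)=\max_{x\in X}(q\cdot x-u(x)),\qquad \ell_q(x)=q\cdot x-p(q),\qquad C(q)=\{u=\ell_q\}.$$
Cells are compact and convex. If $q_k\to q$, then $C(q_k)$ lies within $o(1)$ of $C(q)$. By the cells of a finite mechanism we mean those with nonempty interior.

Coordinate $i$ of $q$ is *frozen* if $q_i\in\{0,1\}$. Its *frozen direction* is $e_i$ if $q_i=1$, and $-e_i$ if $q_i=0$. The function $u-\ell_q$ is nonincreasing in each frozen direction. Hence $C(q)$ is closed under movement in those directions within $X$.

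**Definition 1.** A *test* for $q$ is a Lipschitz convex function $\varphi$ on $X$ that is nonincreasing in each frozen direction of $q$. If $q=0$, we also require $\varphi(0)=0$.

**Definition 2.** A finite $v\in\mathcal U$ whose menu contains the option $0$ is *$\varepsilon$-balanced for $\eta$* if, for each of its cells $R$ and every test $\varphi$ for the option of $R$,
$$\int_R\varphi\,\eta\le\varepsilon\int_R|\varphi|.\tag{2}$$

**Theorem 2 (Approximation).** *If $\eta$ is continuous and $\int_X\eta<0$, then an $\varepsilon$-balanced finite mechanism exists for every $\varepsilon>0$.*

**Theorem 3 (Stability).** *Suppose $\eta$ is continuous and has an $\varepsilon$-balanced finite mechanism, with $\varepsilon>0$. Then there is a nonempty open set $\mathcal O$ of continuous weights, within uniform distance $11\varepsilon$ of $\eta$, on which the maximizer is unique and finite. Its menu has constant size and varies continuously on $\mathcal O$.*

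> **Interpretation of Balance.** For $\varepsilon=0$, condition (2) is the optimal menu condition of [DDT17]. For $\varepsilon>0$, it says that this condition holds after the weight is changed by at most $\varepsilon$ at each point.

We will use one elementary bound twice. If $\varphi$ is continuous and convex on a planar convex body $R$, then
$$\min_R\varphi\ge-\frac9{|R|}\int_R|\varphi|.\tag{3}$$
To see this, let $z$ be a minimizer and average $\varphi(\frac{z+x}2)\le\frac12\varphi(z)+\frac12\varphi(x)$ over $x\in R$.

## 3 The Cells of a Maximizer

In this section $\int_X\eta<0$ and $u$ is a maximizer.

**Lemma 1 (Exclusion).** *If $\int_X\eta\le-c<0$ and $|\eta|\le K$, then $u=0$ on $[0,r]^2$, where $r=c/(3K)$.*

*Proof.* Comparing $u$ with $(u-\theta)_+$ and letting $\theta\downarrow0$ gives $\int_{\{u>0\}}\eta\ge0$. So $\{u=0\}$ has area at least $c/K>2r$. It is a decreasing set, so it contains $(r,r)$. ∎

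**Lemma 2 (First-Order Conditions).** *If $A\subset Q$ is Borel and $\varphi$ is a test for every $q\in A$, then $\int_{\{\nabla u\in A\}}\varphi\,\eta\le0$.*

*Proof.* First suppose $\varphi\ge0$. By inner regularity we may take $A$ compact and contained in one relatively open face of $Q$. Put $u_A=\max_{q\in A}\ell_q$. Nonzero options have positive prices by Lemma 1, so $u_\theta=\max(u,u_A+\theta\varphi)$ belongs to $\mathcal U$ for small $\theta$. The quotients $(u_\theta-u)/\theta$ converge boundedly to $\varphi\,\mathbb 1_{\{u=u_A\}}$, which proves the claim.

Next let $g\ge0$ be continuous on $Q$ with $g(0)=0$. Comparison with $\max_q(\ell_q-\theta g(q))$ gives $\int g(\nabla u)\,\eta\ge0$. Together with the case $\varphi=1$, this shows that $\int_{\{\nabla u\in A\}}\eta=0$ whenever $0\notin A$. So constants may be added to $\varphi$ in that case. Tests for $0$ are already nonnegative. ∎

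From here to the end of Section 4, assume that $\eta$ is continuous and that
$$\operatorname{dist}(\{\eta>0\},\{\eta<0\})\ge2\rho\tag{4}$$
for some $0<\rho\le r$. Call a cell *long* if its diameter is at least $\rho$. Let $\Sigma$ be the compact set of options with long cells. It contains $0$.

**Lemma 3.** *Every cell that is not long lies in $\{\eta\le0\}$. There is a maximizer whose long cells cover $X$.*

*Proof.* Suppose a cell $C(q)$ that is not long meets $\{\eta>0\}$. Then $\eta\ge0$ near it by (4), and $\max(u,\ell_q+\theta)$ improves on $u$ for small $\theta$. This proves the first claim. It follows that $\max_{q\in\Sigma}\ell_q\le u$ agrees with $u$ on $\{\eta>0\}$. So it is a maximizer, and its long cells cover $X$. ∎

We fix a maximizer $u$ with this property.

## 4 Constructing a Balanced Finite Menu

### 4.1 Sides and Branches

A *side* of $q\in\Sigma$ is an edge $\sigma$ of $C(q)$ of length at least $\rho$, together with its outer unit normal $\nu$. A cell that is a segment has two sides. Every option has finitely many.

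**Lemma 4.** *Suppose $q_k\in\Sigma\setminus\{q\}$ tends to $q$ and $(q_k-q)/|q_k-q|\to\nu$. Then $\nu$ is the normal of a side $\sigma$ of $q$, and $C(q_k)$ lies within $o(1)$ of $\sigma$.*

*Proof.* We have $(q_k-q)\cdot(x_k-x)\ge0$ for $x_k\in C(q_k)$ and $x\in C(q)$. So all limit points of $C(q_k)$ lie in the face of $C(q)$ with normal $\nu$. That face has diameter at least $\rho$. ∎

A small punctured neighborhood of $q$ in $\Sigma$ therefore splits into *branches* $B_\sigma$, which lie in disjoint narrow cones about the normals.

Fix a side $\sigma$, with unit tangent $\tau$. We call $\sigma$ *capped* if it is parallel to a frozen direction of $q$. We then take $\tau$ to be that direction, so $\sigma$ ends on $\partial X$. An option $q'\in B_\sigma$ is *capped* if $\sigma$ is capped and $(q'-q)\cdot\tau=0$. A capped option has $\tau$ as its only frozen direction. All other options in the branch are interior to $Q$.

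A *frame* is a unit vector $n$ with $n\cdot\nu>0$, where we require $n=\nu$ if $\sigma$ is capped. Write $x=x_0+t\tau+sn$, so that $\sigma=[0,L]\times\{0\}$. We use the following terms.

- A *fiber* is the set of points of $X$ with a given $t$.
- The *level* of an option $q'$ is $(q'-q)\cdot n$.
- The *range* of $q'\in B_\sigma$ is the projection of $C(q')$ on the $t$-axis. For small levels it has length at least $\rho/2$.
- The range of $q$ itself is taken to be $[0,L]$.

We extend the range of a capped option to $+\infty$, and likewise that of $q$ if $\sigma$ is capped. No option has a larger slope in $t$, so these options remain best beyond $L$.

For $a>0$, define the *profile*
$$m_a(t)=\max_s\Big(s-\frac{(u-\ell_q)(t,s)}a\Big),\qquad t\in[0,L].$$
It is concave and nonnegative in $t$, and nondecreasing in $t$ if $\sigma$ is capped. It is continuous and nondecreasing in $a$, and tends to $0$ as $a\to0$. We call $\sigma$ *trivial* if some $m_a$ vanishes identically. Otherwise every $m_a$ is positive on $(0,L)$.

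**(F1)** The utilities of two options of equal level differ by an affine function of $t$. So the options coincide if their cells meet a common fiber that is interior to the range of one of them. In particular, a branch has a bounded number of options at each small level.

**(F2)** Let $t$ vary in a compact subset of $(0,L)$. An option of $\Sigma$ with small level $a>0$ whose cell meets the fiber $t$ belongs to $B_\sigma$. Indeed, its utility is $\ell_q+a(s-m)$, where $m$ is affine, $m\ge0$ on $[0,L]$, and $m(t)=m_a(t)=o(1)$. So the slope of $m$ is $o(1)$.

**(F3)** If $\sigma$ is trivial, the same argument shows that a branch option of small level $a$ has utility $\ell_q+as$. If $X$ has points with $s>0$, all these options exist. To see this, take a limit of subgradients at $(L/2,s)$ as $s\downarrow0$, and use the convexity of $Q$.

### 4.2 Ribbons

Suppose we retain only the options at certain levels. On a fiber where consecutive retained levels $a<a'$ are both represented, the buyer switches between them at
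$$S_{a,a'}(t)=\frac{a'm_{a'}(t)-a\,m_a(t)}{a'-a}.$$
Put $m_0=0$ and $S_{0,0}=0$. A *triple* $(a^-,a,a^+)$ satisfies $0\le a^-<a<a^+$ or $a^-=a=0<a^+$. Its *ribbon* is
$$\{(t,s):S_{a^-,a}(t)\le s\le S_{a,a^+}(t)\}.$$
Positive levels $a<a'$ are *moderate* if $m_{a'}(L/2)\le2m_a(L/2)$. A triple is moderate if its consecutive positive levels are.

Let $T_a\subset\mathbb R$ be the complement of the interiors of the ranges of the level-$a$ options in $B_\sigma\cup\{q\}$.

**Definition 3.** A compact convex set $R\subset X$ *follows the triple up to $d$* if:

1. $R$ has diameter at least $\rho$ and lies within $d$ of $\sigma$;
2. above each component of $\{t:\operatorname{dist}(t,T_0\cup T_{a^-}\cup T_a\cup T_{a^+})>d\}$, the set $R$ is either empty or equal to the ribbon.

**Lemma 5 (Ribbon Lemma).** *Fix a nontrivial side, a frame and $\varepsilon>0$. There is $d>0$ such that, whenever $R$ follows a moderate triple up to $d$ and $a^+\le d$, inequality (2) holds for every Lipschitz convex $\varphi$. If $R$ has points above an unbounded component, we require $\varphi$ to be nonincreasing in $t$.*

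The proof is in Appendix A.

> **Interpretation of the Ribbon Lemma.** A ribbon collects fractions of many cells of $u$. Each of them is balanced, but $R$ may take only part of its length. The lemma holds because, near a side, every cell nearly splits into balanced pieces at the places where its neighbors end.

### 4.3 Proof of Theorem 2

For small $\varepsilon$, replace $\eta$ by $\operatorname{sign}(\eta)(|\eta|-\varepsilon)_+$, which satisfies (4) for some $\rho$. It suffices to find a $2\varepsilon$-balanced mechanism for this weight.

**Tags and homes.** For each $q\in\Sigma$ and each of its sides, take the frame $n=\nu$ and a small $a_\sigma>0$. We require that the sides of branch options of level at most $a_\sigma$ be nearly parallel to $\sigma$. If $\sigma$ is nontrivial, we also require that their cells lie within $d/2$ of $\sigma$ and that $a_\sigma\le d$, with $d$ from Lemma 5. If $\sigma$ is trivial, we require that (F3) hold up to level $a_\sigma$.

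Let $O_q$ consist of $q$ and the options of level below $a_\sigma$ in each of its branches. This set is open in $\Sigma$. Its boundary lies among the finitely many branch options of level exactly $a_\sigma$.

Choose a finite subcover of $\Sigma$. The *tags* are its centers, together with their branch options of level $a_\sigma$. The option $0$ is a tag, since it lies in no branch. The *home* of any other option is its branch in the first member of the cover that contains it. Homes are locally constant away from the tags.

Near a tag $q$, all options of a given branch $B_\sigma$ share a home. This is clear unless $q$ is on the boundary of a member of the cover. In that case $\sigma$ is nearly parallel to the corresponding side of that member. By Lemma 4, the options of $B_\sigma$ near $q$ then have levels, measured in that member, all below or all above the level of $q$.

For a side of a tag we use as frame the normal of its home, with the appropriate sign. Levels in the two frames then agree up to a sign and a constant. This frame is allowed: if $\sigma$ is capped, then either the home is $B_\sigma$ itself or $q$ is a capped option of the home's branch, and in both cases $n=\nu$.

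**The menu.** For each integer $k$ and each branch of the cover, choose a finite grid in $[0,a_\sigma]$ with mesh at most $1/k$. Include the endpoints, and the levels of those tags and those points of a $1/k$-net of $\Sigma$ that lie in the branch. Subdivide each gap that has no tag level as an endpoint, until it is moderate for every nontrivial side of a tag with this home. This is possible because profiles are continuous and positive.

Let $M_k$ consist of the tags and all options whose level belongs to the grid of their home. By (F1), $M_k$ is finite. The functions $v_k=\max_{q\in M_k}\ell_q$ belong to $\mathcal U$ and converge uniformly to $u$.

Suppose that for infinitely many $k$ some cell $R$ of $v_k$, with option $q_k$, violates (2) with constant $2\varepsilon$. Pass to a subsequence with $q_k\to q^*$. Then $R$ contains $C(q_k)$ and lies within $o(1)$ of $C(q^*)$. We pass to further subsequences freely.

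**Case 1: $q_k$ is not a tag.** If $q^*$ is not a tag, work with the side $\sigma$ and the frame of its home. If $q^*$ is a tag, work with its side $\sigma$ for which $q_k\in B_\sigma$.

If $\sigma$ were trivial, (F3) would make $\ell_{q_k}$ either dominated or a convex combination of two other retained options. Then $R$ would have no interior. So $\sigma$ is nontrivial.

Let $a$ be the level of $q_k$, and $a^\pm$ the adjacent grid levels. All three tend to the level $a^*$ of $q^*$. The triple is moderate for large $k$, by construction if $a^*=0$ and by continuity otherwise. We claim that $R$ follows it up to $d$. Only the second condition of Definition 3 needs proof.

Let $I$ be a component above which $R$ has a point. Let $q^-,q^0,q^+$ be the options at the three levels whose ranges contain $I$. Their limits have level $a^*$ and ranges containing a neighborhood of the limit of $I$. By (F1), these limits equal $q^*$. Again by (F1), any option of $M_k$ with level in $(a^-,a^+)$ that is chosen somewhere above $I$ also tends to $q^*$.

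All these options, apart from the tag itself when $a^-=0$, share the home of $q_k$. If $q^*$ is not a tag, this is local constancy. If it is, each such option is weakly preferred to $q^*$ at a point above $I$. The argument of Lemma 4 then shows that its direction from $q^*$ becomes orthogonal to $\sigma$. Its level is positive, so it lies in $B_\sigma$.

Consequently $q^-,q^0,q^+$ belong to $M_k$, and $q^0=q_k$. Moreover, no retained option with level in $(a^-,a^+)\setminus\{a\}$ is chosen above $I$. On each fiber there, the three options are tangent to $u$. An option with level outside $(a^-,a^+)$ lies below $u$, so it cannot beat them between the points of tangency. Hence $R$ equals the ribbon above $I$.

If $I$ is unbounded, then $q_k$ is capped and its tests are nonincreasing in $t$. Lemma 5 now gives a contradiction.

**Case 2: $q_k=q^*$ is a tag.** Write $C=C(q^*)$, and let $\delta_\sigma(x)$ be the signed distance of $x$ beyond the line of a side $\sigma$. The convex sets
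$$P_\sigma=R\cap\{\delta_\sigma\ge0,\ \delta_\sigma\ge\delta_{\sigma'}\text{ for all sides }\sigma'\}$$
have disjoint interiors. If $\sigma$ is trivial, $P_\sigma$ has zero area by (F3). Otherwise the argument of Case 1 shows that $P_\sigma$ follows the triple $(0,0,a^+)$, where $a^+$ is the first positive grid level. So (2) holds on each $P_\sigma$. If $C$ is a segment, these sets cover $R$, a contradiction.

Suppose $C$ has interior. Then $\int_C\varphi\,\eta\le0$ by Lemma 2. It remains to treat $E=R\setminus(C\cup\bigcup_\sigma P_\sigma)$, whose area tends to zero.

Every $y\in\partial C\cap\operatorname{int}X$ with $\eta(y)>0$ lies on a side. Indeed, if $\nu$ is an outer normal at $y$, then $(\nu\cdot(x-y)+\theta)_+$ is a test for small $\theta$. If the face with normal $\nu$ were shorter than $\rho$, this test would have positive integral by (4), contradicting Lemma 2.

Now join any $x\in E$ to a fixed interior point of $C$. The segment crosses $\partial C$ at a point $y\in\operatorname{int}X$ within $o(1)$ of $x$. This point lies on no side, since $\delta_\sigma(x)<0$ for all $\sigma$. Hence $\eta\le o(1)$ on $E$. By (3), $\int_E\varphi\,\eta\le o(1)\int_R|\varphi|$ uniformly in $\varphi$. Adding the pieces gives the final contradiction. ∎

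## 5 Making a Balanced Menu Stably Optimal

We prove Theorem 3. Let $v$ be $\varepsilon$-balanced, with cells $R_i$ and options $q^i$. The next lemma, proved in Appendix B, controls tests that concentrate near the boundary of a moving cell.

**Lemma 6 (Boundary Layers).** *Consider menus that converge entry by entry to the menu of $v$, with the same frozen coordinates. Let $R_{i,k}$ be their cells. Let $\psi_k\ge0$ be tests for $q^i$ with $\int_{R_{i,k}}\psi_k$ bounded, and suppose they eventually vanish on each compact subset of $\operatorname{int}R_i$. Then $\limsup_k\int_{R_{i,k}}\psi_k(\eta-\varepsilon)\le0$.*

**Step 1: Rigidity.** A *deformation* of $v$ is a continuous function $w$ with $w(0)=0$ that is affine on each $R_i$, with zero slope in the frozen coordinates of $q^i$.

If $w\ne0$, then $v+\theta w\in\mathcal U$ for small $|\theta|$. Increase $\theta$ until two cells merge or another coordinate becomes frozen. The result is still $\varepsilon$-balanced, because a test for a new cell is a test for each old cell inside it. This can happen only finitely often. So we may assume that $v$ has no nonzero deformation.

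**Step 2: A weight with unique maximizer $v$.** The minimax theorem applied to (2) gives a measurable $\zeta$ with $|\zeta|\le\varepsilon$ such that $\int_{R_i}\varphi(\eta-\zeta)\le0$ for all tests.

Obtain $z_i\in\operatorname{int}R_i$ by moving the centroid of $R_i$ slightly in each frozen direction. Put $R_i^*=(z_i+R_i)/2$ and
$$\eta_1=\eta-\zeta-3\varepsilon+12\varepsilon\sum_i\mathbb 1_{R_i^*}.$$
For a test $\varphi$, monotonicity and Jensen's inequality give $\varphi(z_i)\le\operatorname{avg}_{R_i}\varphi$. Also $\operatorname{avg}_{R_i^*}\varphi\le\frac12\varphi(z_i)+\frac12\operatorname{avg}_{R_i}\varphi$. Therefore
$$\int_{R_i}\varphi\,\eta_1\le0,\tag{5}$$
with equality only if $\varphi$ is affine with zero slope in the frozen coordinates. The same holds for integrable limits of tests on $\operatorname{int}R_i$, by approximation with maxima of tangent planes (and $0$ if $q^i=0$). Applying (5) to $u-v$ and using Step 1, we see that $v$ is the unique maximizer for $\eta_1$.

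Fix a compact neighborhood $D$ of $\bigcup_i\partial R_i$ in $X$ that avoids every $R_i^*$. Let $\mathcal O_\delta$ be the set of continuous $\eta'$ with
$$|\eta'-\eta|<11\varepsilon,\qquad \eta'<\eta-\tfrac32\varepsilon\ \text{ on }D,\qquad \int_X|\eta'-\eta_1|<\delta.$$
This set is open. It is nonempty because $|\eta_1-\eta|\le10\varepsilon$ everywhere and $\eta_1\le\eta-2\varepsilon$ on $D$.

**Step 3: Finiteness.** Let $\eta_k\in\mathcal O_{\delta_k}$ with $\delta_k\to0$, and let $u_k$ be a maximizer for $\eta_k$. Then $u_k\to v$ uniformly.

For $q^i\ne0$, let $\ell_{i,k}$ be the affine function that equals $u_k$ at $z_i$, takes its frozen slopes from $q^i$, and takes its other slopes from a subgradient of $u_k$ at $z_i$. For $q^i=0$, let $\ell_{i,k}=0$. These menus converge to that of $v$. So $v_k=\max_i\ell_{i,k}$ belongs to $\mathcal U$ for large $k$. Call its cells $R_{i,k}$. We claim that $u_k=v_k$ for large $k$.

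Otherwise, consider the tests $\varphi_{i,k}=(u_k-\ell_{i,k})/\int_X|u_k-v_k|$. By (3) they are bounded below on $R_{i,k}$. Along a subsequence they converge locally uniformly on $\operatorname{int}R_i$ to an integrable $\varphi_i$.

Let $\Lambda_k\to\infty$ slowly enough that $\min(\varphi_{i,k},\Lambda_k)\mathbb 1_{R_{i,k}}\to\varphi_i\mathbb 1_{R_i}$ in $L^1$. Lemma 6 applies to $\psi_k=(\varphi_{i,k}-\Lambda_k)_+$. We may assume that $\int_{R_{i,k}}\psi_k\to\kappa_i$, so that
$$\sum_i\Big(\int_{R_i}|\varphi_i|+\kappa_i\Big)=1.\tag{6}$$
The support of $\psi_k$ in $R_{i,k}$ eventually lies in $D$. So the optimality of $u_k$ gives
$$0\le\limsup_k\sum_i\int_{R_{i,k}}\varphi_{i,k}\,\eta_k\le\sum_i\Big(\int_{R_i}\varphi_i\,\eta_1-\frac\varepsilon2\kappa_i\Big).$$
By (5), each $\kappa_i$ is zero and each $\varphi_i$ is affine with zero frozen slopes. If $q^i\ne0$, then $\varphi_i(z_i)=0$ and $\varphi_i\ge0$ along the unfrozen coordinate lines through $z_i$. If $q^i=0$, then $0\le\varphi_i(x/2)\le\varphi_i(x)/2$. In both cases $\varphi_i=0$, which contradicts (6).

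**Step 4: Uniqueness.** Suppose that along such a sequence there are two distinct maximizers. Step 3 applies to both and to their average. Near $z_i$, each of the three equals its $i$-th affine function. So the average is the maximum of the averaged affine functions, and at every point a common index is best for both maximizers.

Their difference is therefore affine on each cell of the average. Dividing by its largest coefficient and passing to a limit gives a nonzero deformation of $v$, a contradiction.

Thus $\mathcal O=\mathcal O_\delta$ works for small $\delta$. Continuity of the menu follows from uniqueness and the compactness of $\mathcal U$. ∎

## 6 From Weights to Densities

We prove Theorem 1. Fix $f\in\mathcal F$, and constants such that $g\ge c>0$ and $|\eta_g|\le K$ for all $g$ near $f$.

**Absorbing the boundary terms.** Take $0<\kappa<\min(1,c/K)$. Let $b\ge0$ be a continuous nondecreasing function on $[0,1]$, supported in $[1-\kappa,1]$, with integral $1$. Define the continuous weight
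$$\tilde\eta_g(x)=\eta_g(x)+b(x_1)g(1,x_2)+b(x_2)g(x_1,1).$$
Its integral is $-1$. The difference $\mathrm{Rev}_g(u)-\int u\,\tilde\eta_g$ is maximized by every $u$ that satisfies
$$\partial_iu=1\ \text{ on }\{x_i>1-\kappa\},\qquad i=1,2.\tag{7}$$
So if $\tilde\eta_g$ has a unique maximizer and it satisfies (7), it is the unique optimal mechanism for $g$.

Every finite maximizer satisfies (7). Note first that $\tilde\eta_g$ has average at least $c/\kappa-K>0$ on each horizontal segment of length at most $\kappa$ ending on $\{x_1=1\}$. By Lemma 2 with the test $(x_1-1+\theta)_+$, each cell meeting that side has $q_1=1$.

If such a cell has $q_2<1$, its top horizontal chord has length at least $\kappa$. Otherwise a test $(x_2-y)_+$ cutting off a thin cap would have positive integral. The same holds for its bottom chord if $q_2>0$. Chord length is concave in $x_2$, and nondecreasing in a frozen direction. So all its horizontal chords have length at least $\kappa$. This proves (7) for $i=1$, and $i=2$ is symmetric.

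**Realizing the perturbation.** By Lemma 1 there is $r>0$ such that all maximizers of all weights near $\tilde\eta_f$ vanish on $[0,r]^2$. Two such weights that agree outside this square therefore have the same maximizers.

Let $\varepsilon$ be small, and let $\mathcal O$ be the open set that Theorems 2 and 3 give for $\tilde\eta_f$. Choose a smooth $\xi$ with $\tilde\eta_f+\xi\in\mathcal O$. For a large even integer $p$, set
$$h(x)=\int_1^{1/\|x\|_p}\xi(yx)\,y^2\,dy.$$
Away from the origin, $h$ is smooth and $\eta_h=\xi$. On the top and right sides of $X$, it tends uniformly to zero as $p\to\infty$.

Fix a smooth cutoff $\omega$ that vanishes near the origin and equals $1$ outside $[0,r]^2$. Put $g=f+\omega h$. Both $\omega h$ and $\eta_{\omega h}$ are $O(\varepsilon)$, with constants depending only on $f$. The error $e=\eta_{\omega h}-\xi$ is $O(\varepsilon)$ and is supported in $[0,r]^2$. For large $p$ we have $\tilde\eta_g-e\in\mathcal O$, and the same holds for all functions near $g$.

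Rescaling a weight does not change its maximizers. So the conclusions of Theorem 1 hold on a neighborhood of the density $g/\int g$, which is within $O(\varepsilon)$ of $f$. Let $\mathcal G$ be the union of all these neighborhoods. ∎

## 7 Infinite Menus in a Finer Topology

**Proposition 1.** *There is a nonempty $C^3$-open set of positive densities on $X$ for which no finite mechanism is optimal.*

*Proof.* Start from the unnormalized density $1+\theta(x_2-c(x_1+x_1^2))$, with $c=1/100$ and $\theta>0$ small. Put $G(t,s)=f(t,1)+\int_s^1\eta_f(t,y)\,dy$. A computation gives
$$G=3s-2+\theta\big[2s^2-1+ct(3-4s)+ct^2(4-5s)\big].$$
Thus $G>0$ for $s\ge0.7$. For $s\le0.7$, both partial derivatives of $G$ are positive. Its Hessian is positive definite there, since $G_{tt}\ge\theta c$, $G_{ss}=4\theta$ and $|G_{ts}|\le14\theta c$. Also $|\eta_f|<4$. These properties persist under normalization and small $C^3$ perturbations.

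Suppose a finite mechanism is optimal. The argument of Lemma 1 shows that it excludes an area greater than $1/4$. By [DDT17, Theorem 3], the functional (1), restricted to any cell, is nonpositive on the tests for that cell.

Let $R$ be the cell containing an initial segment of the top side of $X$, and let $q$ be its option. The test $(x_2-y)_+$ with $y$ near $1$ gives $q_2=1$. So $R=\{0\le x_1\le a,\ x_2\ge s(x_1)\}$ with $s$ convex. Put $g(t)=G(t,s(t))$.

If $q_1>0$, the test $(y-x_1)_+$ with $y$ small gives $g(0)\le0$, so $s(0)<0.7$. In particular $q_1\ne1$, since a bundle price below $0.7$ would exclude an area below $1/4$. The test $(x_1-y)_+$ with $y$ near $a$ now shows that $R$ contains no segment of the right side, and that $s(a)<0.7$. If $q_1=0$, then $s$ is nondecreasing. So $s<0.7$ on $[0,a]$ in every case.

It follows that $g$ is strictly convex, and increasing if $q_1=0$. Hence $g(x_1)$, extended affinely, is a test. This gives $\int_0^ag^2\le0$, a contradiction. ∎

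## 8 Conclusions

For two goods and positive $C^1$ densities on the square, an infinite optimal menu can always be removed by a uniformly small change in the density of the transformed measure. The resulting finite menu can be chosen to survive all further small changes.

The main open question is whether this holds for three or more goods. Our proof uses the fact that a thin planar cell is described by one concave width function. In higher dimensions its cross-sections can also change shape. It would also be useful to know whether finite menus are dense in the full $C^1$ norm, or among product densities.

## Appendix A: Proof of the Ribbon Lemma

Fix a nontrivial side $\sigma$ and a frame. Write $\eta(t)$ for the weight along $\sigma$, extended by constants beyond its ends. We omit the constant Jacobian of the coordinates. In integrals, capped ranges end at $L$. We pass to subsequences without comment.

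### A.1 Widths of Cells

**Lemma 7.** *There is a measure $\lambda$ on $B_\sigma$, and for $\lambda$-almost every $q'$ a concave probability density $w_{q'}$ on its range, with the following properties.*

1. *For Borel $g\ge0$ supported on $B_\sigma$, the integral of $g(\nabla u)$ over the fiber $t$ equals $\int g(q')w_{q'}(t)\,d\lambda$ for almost every $t$.*
2. *Let $\psi$ be Lipschitz and convex, and nonincreasing if $q'$ is capped. Then $\int\eta\,w_{q'}\psi\,dt\le o(1)\max|\psi|$, uniformly as the level of $q'$ tends to zero.*
3. *If $q'$ is capped, $w_{q'}$ is nondecreasing.*

*Proof.* There are countably many cells with interior. Give each an atom equal to its area, and let $w$ be its normalized fiber length.

The remaining cells that contain interior points of differentiability are segments that do not cross. Split them into countably many classes, so that the ranges in each class contain a common interval $[t_0-\delta,t_0+\delta]$. Within a class they are graphs $s=y+\kappa(y)(t-t_0)$, and $\kappa$ is $1/\delta$-Lipschitz. By the area formula, Lebesgue measure on their union is $(1+\kappa'(y)(t-t_0))\,dt\,dy$. This Jacobian is nonnegative because the segments do not cross. It is affine on each segment, and constant on almost every capped one.

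This proves 1 and 3. Lemma 2 holds for every Borel set of options. Applied to a countable dense family of tests, it therefore holds on almost every cell separately. Replacing $\eta(t,s)$ by $\eta(t)$ gives 2. ∎

At small levels, $w_{q'}\le4/\rho$. Let $\alpha$ denote the level of $q'$. We have $a\,m_a(t)=\int_{s>0}(a-\partial_s(u-\ell_q))_+\,ds$, and long cells cover $X$. So (F2) gives
$$m_a(t)=\int(1-\alpha/a)_+\,w_{q'}(t)\,d\lambda\tag{8}$$
almost everywhere on any compact subset of $(0,L)$, once $a$ is small.

### A.2 A Second-Order Condition

**Lemma 8.** *Let $q_k\in B_\sigma$ tend to $q$, with ranges tending to $J$. Then $\int_J\eta\chi^2\,dt\le0$ for every Lipschitz convex $\chi\ge0$, provided $\chi$ is nonincreasing when the $q_k$ are capped.*

*Proof.* Fix $k$, and let $[t_1,t_2]$ be the range of $q_k$. Put
$$F(t,y)=\int\big(y-(u-\ell_{q_k})(t,s)\big)_+\,ds.$$
This is the area of a planar section of a convex set in $\mathbb R^4$. By the Brunn–Minkowski inequality, $\sqrt F$ is concave where the section is nonempty. That region includes $[t_1,t_2]\times[0,\infty)$.

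For $t\in(t_1,t_2)$, define $y_\theta(t)\ge0$ by $F(t,y_\theta(t))=\theta\chi(t)^2$. Concavity of $\sqrt F$ and convexity of $\chi$ make $y_\theta$ convex. In the capped case $F$ is nondecreasing in $t$, so $y_\theta$ is nonincreasing. As $\theta\to0$, both $y_\theta$ and its slopes tend to zero locally uniformly.

Let $\tilde y$ equal $y_\theta$ on $[t_1+\delta,t_2-\delta]$, and extend it by supporting lines. For small $\theta$, the function $\tilde u=\max(u,\ell_{q_k}+\tilde y(t))$ belongs to $\mathcal U$. The fiber integral $A(t)$ of $\tilde u-u$ equals $\theta\chi^2$ on the middle interval. It is at most $\theta\chi^2$ on the rest of $(t_1,t_2)$.

On each side of the middle interval, $\sqrt A$ is concave as long as the section is nonempty. So $A=O_\delta(\theta)$ outside $[t_1,t_2]$. The support of $\tilde u-u$ shrinks to $C(q_k)$, so this outer part contributes $o(\theta)$. Divide $\int(\tilde u-u)\eta\le0$ by $\theta$. Then let $\theta\to0$, $\delta\to0$ and $k\to\infty$, in that order. ∎

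### A.3 Limits of Profiles

Let $a_k\to0$. The functions $m_{a_k}/m_{a_k}(L/2)$ converge on $(0,L)$ to a concave *limit profile* $m$, with $2\min(t,L-t)/L\le m\le2$. Define its potential by
$$\Phi_m(t)=\int_0^t(t-y)\,\eta(y)\,m(y)\,dy,\qquad t\in[0,L].$$
A *block* of $m$ is a component of $\{\Phi_m<0\}$. A function is *flat* on a block $I$ if it is affine on $I$, and constant when $L\in I$.

**Lemma 9.** *For every limit profile $m$:*

1. *$\Phi_m\le0$, $\Phi_m'(L)=0$ and $\int\eta m^2=0$.*
2. *$\Phi_m$ vanishes at all limit points of $T_{a_k}\cup T_0$ in $[0,L]$, and $m$ is flat on its blocks.*
3. *If $m^*$ comes from levels $a_k^*\le a_k$ with $m_{a_k}(L/2)=O(m_{a_k^*}(L/2))$, then each block of $m^*$ lies in a block of $m$.*

*Proof.* By (8) and the bound $w_{q'}\le4/\rho$, the profile $m$ is an $L^1$ limit of mixtures of widths with bounded total mass. Lemma 7 then gives $\int\eta m\psi\le0$ for all bounded convex $\psi$, nonincreasing if $\sigma$ is capped. The choices $\psi(y)=(t-y)_+$, $\psi=\pm1$ and $\psi=-m$ give
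$$\Phi_m\le0,\qquad\Phi_m'(L)=0,\qquad\int\eta m^2\ge0.$$

The ranges of the branch options of level $a_k$ converge to finitely many intervals $J$ with disjoint interiors. On each $J$ the profile $m$ is affine, and it is constant if the options are capped.

Outside these intervals $\eta\le0$. Indeed, on such a fiber the maximum defining $m_{a_k}(t)$ is attained at an interior point of $X$ near $\sigma$. Some subgradient there has level $a_k$. By (F2) its cell is not long, so Lemma 3 applies.

Lemma 8 gives $\int_J\eta m^2\le0$ for every $J$. Since the total is nonnegative, each of these integrals is zero, and $\eta=0$ outside the intervals. This proves 1.

For an uncapped $J$ and affine $\psi$, the function $\theta\mapsto\int_J\eta\,(m+\theta\psi)_+^2$ is thus maximal at $\theta=0$, by Lemma 8. Hence $\int_J\eta m\psi=0$. It follows that $\Phi_m$ vanishes outside the interiors of the intervals, except possibly at the end $L$ of a capped one. This proves 2.

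By (8), $m_{a_k}-m_{a_k^*}$ is also a nonnegative mixture of widths. Hence $\Phi_m\le c\,\Phi_{m^*}$ for some $c>0$, which proves 3. ∎

We record three consequences, all from $\Phi_m''=\eta m$.

- On $\{\Phi_m=0\}$ we have $\Phi_m'=0$ and $\eta\le0$, and $\eta=0$ almost everywhere.
- The weight takes both signs on each block, so blocks have length at least $2\rho$ by (4).
- Let $I$ be a block, and let $\psi$ be convex on $I$, nonincreasing if $L\in I$, with $m\psi$ integrable. Two integrations by parts, with monotone approximation near the ends, give
$$\int_I\eta m\psi\le0,\quad\text{with equality exactly when }\psi\text{ is flat on }I.\tag{9}$$

**Lemma 10 (Proportionality).** *In the setting of Lemma 9(3), let $w$ be either $m$ or a limit of widths $w_{q_k}$ from Lemma 7 with levels $a_k$. Then $w$ is a constant multiple of $m^*$ on each block of $m^*$.*

*Proof.* We first show that $w$ is flat on the blocks of $m$ and that $\int\eta w^2\ge0$. For $w=m$, this is Lemma 9.

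A limit of widths is concave on one of the intervals $J$ and zero elsewhere. Each block of $m$ lies inside or outside $J$. Lemma 7 with $\psi=-w$ gives $\int\eta w^2\ge0$. Since $m$ is affine on $J$, and constant if $J$ is capped, Lemma 7 also gives $\int_J\eta wm=0$. By (9), every block contributes nonnegatively to this last integral. So each contribution vanishes, and $w$ is flat on each block.

By Lemma 9(3), $w$ is flat on each block of $m^*$, as is $m^*$ itself. Hence $w^2/m^*$ is convex on each such block, and constant if the block contains $L$. Apply (9) for $m^*$ with $\psi=w^2/m^*$. Since $\int\eta w^2\ge0$, equality holds on every block. Thus $w^2/m^*$ is affine there, which forces $w$ to be proportional to $m^*$. ∎

### A.4 Proof of Lemma 5

Suppose the lemma fails along a sequence $d_k\to0$. We obtain moderate triples $(a^-,a,a^+)$ tending to zero, sets $R_k$, and functions $\varphi_k$ with
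$$\operatorname{avg}_{R_k}|\varphi_k|=1,\qquad\operatorname{avg}_{R_k}\varphi_k\eta>\varepsilon.$$

**A reference level.** Let $a^*=a^-$ if $a^->0$, and $a^*=a^+$ if $a=0$. If $a^-=0<a$, choose $a^*<a$ with $m_{a^*}(L/2)=\frac\rho4m_a(L/2)$. Let $m^*$ be the limit profile of these levels. By moderateness, Lemmas 9(3) and 10 apply to every sequence of levels in $[a^*,a^+]$. In particular, the blocks of $m^*$ contain no limit point of $T_0\cup T_{a^-}\cup T_a\cup T_{a^+}$.

**The width of the ribbon.** Fix a block $I$ of $m^*$. On compact subsets of $I$, the width $W_k$ of the ribbon is eventually affine. We claim that, for almost all $t,t'\in I$,
$$W_k(t')=\Big(\frac{m^*(t')}{m^*(t)}+o(1)\Big)W_k(t).\tag{10}$$
By Lemma 10, this relation holds uniformly for the widths $w_{q'}$ with levels in $[a^*,a^+]$. Indeed, if a sequence of their ranges contains $t$ or $t'$, the limit range contains $I$, and the limit width is a positive multiple of $m^*$ there. There are three cases.

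- If $a^->0$, then (8) gives $W_k=\int\Delta(\alpha)w_{q'}\,d\lambda$. Here $\Delta$ is the tent function on $[a^-,a^+]$ with $\Delta(a)=1$. So (10) holds.
- If $a=0$, then $W_k=m_{a^+}=m_{a^*}$, and (10) is immediate.
- If $a^-=0<a$, then
$$W_k=\frac{a^*}{a-a^*}(m_a-m_{a^*})+W_k^*,$$
where $W_k^*$ is the width for the triple $(a^*,a,a^+)$. The first case covers $W_k^*$. After division by $m_a(L/2)$, the difference of profiles tends to $m-\frac\rho4m^*$, which is proportional to $m^*$ on $I$. It is positive, since $m\ge\rho$ and $m^*\le2$ at the midpoint of $I$. So (10) holds for both terms.

**Passing to the limit.** Let $w_k(t)$ be the fiber length of $R_k$ divided by its area. It is concave on its support and at most $4/\rho$. Let $\psi_k(t)$ be the fiber average of $\varphi_k+9$. By (3), $\psi_k\ge0$ and $\int w_k\psi_k\le10$. Since $R_k$ approaches $\sigma$,
$$\operatorname{avg}_{R_k}\varphi_k\eta=\int\eta\,w_k\psi_k\,dt-9\int\eta\,w_k\,dt+o(1).$$

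Above compact subintervals of a given block $I$, the set $R_k$ is eventually either empty or a trapezoid equal to the ribbon. In the first case put $c_I=0$. In the second, (10) gives $w_k\to c_Im^*$ with $c_I>0$. The functions $\psi_k$ are then convex there, and nonincreasing if $L\in I$. So they converge locally uniformly on $I$ to some $\psi$ with the same properties.

We have $\int\eta w_k\to\sum_Ic_I\int_I\eta m^*=0$. For each $\gamma>0$, the set $\{\eta\ge\gamma\}$ is a compact subset of the blocks. Use uniform convergence on that set, and Fatou's lemma where $\eta<0$. This gives
$$\limsup_k\int\eta\,w_k\psi_k\le\sum_Ic_I\int_I\eta m^*\psi+10\gamma\le10\gamma,$$
by (9). Taking $\gamma<\varepsilon/10$ gives a contradiction. ∎

## Appendix B: Proof of Lemma 6

Drop the index $i$ and put $\xi=\eta-\varepsilon$. By (2), $\int_R\psi\,\xi\le0$ for every nonnegative test $\psi$.

Let $N$ be the cone generated by the frozen directions, and put $\hat R=R+N$. Then $\hat R\cap X=R$. Every outer normal of $\hat R$ has nonpositive inner product with each frozen direction. For a bounded edge these products are negative. If the option is $0$, the origin is interior to $\hat R$.

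**Vertices and edges.** The positive part of an affine function cutting off a small cap at a vertex of $\hat R$ is a test. Hence $\xi\le0$ at each vertex.

Now take an edge of $\hat R$ that meets $X$ in a segment $e$. Let $t$ be the coordinate along $e$, increasing in the frozen direction if the edge is unbounded. Let $z$ be the inward distance from $e$. Let $\chi\ge0$ be Lipschitz and convex, and nonincreasing if the edge is unbounded. Then $(\theta\chi(t)-z)_+$ is a test for small $\theta$. Letting $\theta\to0$ gives
$$\int_e\xi\chi^2\le0.\tag{11}$$
This extends to square-integrable $\chi$ of the same shape by monotone approximation.

**Concentration.** The $\psi_k$ are nonincreasing along $N$, so they eventually vanish on each compact subset of $X\cap\operatorname{int}\hat R$. Their mass therefore concentrates on the segments $e$ and the vertices.

Use coordinates $(t,z)$ adapted to the edge of $R_k$ that converges to $e$. For an unbounded edge, the edge of $R_k$ is exactly parallel to $e$, because frozen coordinates are preserved. On a compact part of $e$ that avoids the vertices of $\hat R$, put $H_k(t)=\int_0^{z_0}\psi_k(t,z)\,dz$ for a small fixed $z_0$. For large $k$ we have $\psi_k(t,z_0)=0$.

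We claim that $\sqrt{H_k}$ is convex. For $a>0$, let $z_a(t)$ minimize $\psi_k(t,z)+az$ over $[0,z_0]$. It is nonincreasing in $a$, and
$$2H_k(t)=\int_0^\infty z_a(t)^2\,da,\qquad\int_0^az_{a'}(t)\,da'=\min_z\big(\psi_k(t,z)+az\big).$$
The last expression is convex in $t$. So $\int g(a)z_a(t)\,da$ is convex in $t$ for every nonincreasing $g\ge0$. The supremum over such $g$ with $\|g\|_2\le1$ is $\sqrt{2H_k}$, which proves the claim. On an unbounded edge, $H_k$ is also nonincreasing.

Along a subsequence, $H_k\to\chi_e^2$ uniformly away from the vertices of $\hat R$, where $\chi_e$ satisfies (11). For $\gamma>0$, the set $\{\xi\ge\gamma\}$ avoids the vertices. Uniform convergence there, and Fatou's lemma where $\xi<0$, give
$$\limsup_k\int_{R_k}\psi_k\,\xi\le\sum_e\int_e\xi\chi_e^2+O(\gamma)\le O(\gamma).$$
Let $\gamma\to0$. ∎
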